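# Exact Limits of Conformal Calibration after Differentially Private Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work on conformal prediction (CP) uses the stability of differential privacy (DP) to calibrate a model on its own training data. The price is a factor $e^{-\varepsilon}$ in the nominal miscoverage level. We ask how much of this price can be avoided by a calibration rule that knows the training algorithm, sees the raw data, and has unlimited computation. We construct $\varepsilon$-DP learners whose training sample, however large, reveals only one censored geometric observation per score bin beyond what the privacy guarantee already implies. Conversely, when the sample size is Poisson, an estimator based on deleting a few points performs as well as this observation for every $\varepsilon$-DP learner. This gives the exact asymptotic minimax risk for estimating the miscoverage or test error of a private model, and the risk is positive for every $\varepsilon>0$. We deduce that the factor $e^{-\varepsilon}$ is optimal among all rules with training-conditional coverage. Finally, we show that $n$ privately used points are worth only the order of $\min\{n,1/(\alpha\varepsilon^2)\}$ held-out points, already for the standard exponential mechanism.

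## 1 Introduction

CP turns a fitted model into a prediction set by thresholding a nonconformity score (Vovk et al., 2005). When the threshold is computed on held-out data, the miscoverage of the released set concentrates around the target level $\alpha$ (Vovk, 2012). This training-conditional property is what the user of a single fitted model needs, and it can fail when the training data are reused (Bian and Barber, 2023).

Private CP was first developed with data splitting (Angelopoulos et al., 2022). Wu et al. (2026) observed that a DP training algorithm is stable enough to permit reuse. Their differential CP thresholds the training scores at level $e^{-\varepsilon}\alpha$. Up to lower-order terms, its marginal miscoverage lies between $e^{-2\varepsilon}\alpha$ and $\alpha$. Their conditional guarantees need further assumptions, and their efficiency results require $\varepsilon\to0$. They suggest that local information about the algorithm could reduce the correction. Cho and Awan (2026) find the sharp marginal coverage implied by the privacy guarantee alone, and recover the nominal level under regularity conditions on the mechanism.

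This paper studies the question that these results leave open. Is the correction a cost of treating the training algorithm as a black box, or is the information needed to remove it absent from the data?

Existing lower bounds do not decide this. The generalization bound for DP (Dwork et al., 2015) is tight for the empirical mean (Bassily et al., 2016), and the example of Cho and Awan likewise concerns one prediction map. Neither excludes a better estimator. Lower bounds against all estimators of test error are due to Gastpar et al. (2024a,b) and Feldman et al. (2026); see also Elder (2016). Their learners are not private, since a single added point can rule out the output, and in that literature stability and privacy appear as sufficient conditions for estimation. To our knowledge, no lower bound against all estimators was known for private learners beyond the sampling error.

We show that the information is absent, and we determine how much remains. Our contributions are as follows.

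- We construct $\varepsilon$-DP learners for which calibration reduces to an explicit geometric experiment that does not depend on $n$ (Theorem 3).

- We give an estimator that matches this experiment for every $\varepsilon$-DP learner. This identifies the exact asymptotic minimax risk under Poisson sampling (Theorem 4).

- We prove that the range $[e^{-2\varepsilon}\alpha,\alpha]$ of Wu et al. also holds asymptotically for training-conditional miscoverage, and that no calibration rule can narrow it for all learners (Theorem 5).

- We find the minimax calibration error, up to universal constants, with $n$ training points and $m$ held-out points. The lower bound holds for private empirical risk minimization by the exponential mechanism (Theorem 6).

Section 2 fixes notation. Section 3 introduces the geometric experiment and two algorithms connected with it. Section 4 states the main results, and Section 5 discusses their scope. All proofs are in the appendices.

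## 2 Preliminaries

### 2.1 Conformal Calibration

A dataset is a finite multiset of points $z=(x,y)$. A *learner* consists of a randomized algorithm $\mathcal A$ from datasets to models and a score $R(z,\theta)$. All spaces are standard Borel and all maps are measurable.

Let $\mathcal D_n$ contain $n$ i.i.d. points from $P$, and let $\hat\theta=\mathcal A(\mathcal D_n)$. The prediction set $\{y:R((x,y),\hat\theta)\le q\}$ has training-conditional miscoverage
$$\mathrm{mis}(q)=P\{z:R(z,\hat\theta)>q\}.$$
We call $P$ *regular* if $R(Z,\theta)$ has a continuous distribution for every $\theta$ when $Z\sim P$. We write $a^+=\max(a,0)$, $[M]=\{1,\dots,M\}$ and $(s)_k=s(s-1)\cdots(s-k+1)$.

### 2.2 Differential Privacy

As in Wu et al. (2026), two datasets are adjacent if one is obtained from the other by adding a point. An algorithm is $\varepsilon$-DP (Dwork et al., 2006) if
$$\Pr(\mathcal A(\mathcal D)\in\mathcal F)\le e^{\varepsilon}\Pr(\mathcal A(\mathcal D')\in\mathcal F)$$
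for all adjacent $\mathcal D,\mathcal D'$ and all events $\mathcal F$. Adding or deleting $k$ points then costs a factor of at most $e^{k\varepsilon}$. Our lower bounds use such algorithms, so they also apply under $(\varepsilon,\delta)$-DP.

The following bound is our baseline. It combines the moment method of Dwork et al. (2015) with the oracle comparison of Wu et al. (2026).

**Proposition 1.** *Let $\mathcal A$ be $\varepsilon$-DP and let $q_{(u)}$ be the $u$-th largest training score. For integers $1\le k<u\le n$ and any $a>0$,*
$$\Pr\big(\mathrm{mis}(q_{(u)})\ge a\big)\le\Big(\frac{e^{\varepsilon}(u+k)}{na}\Big)^k .$$
*If $P$ is regular, then also*
$$\Pr\big(\mathrm{mis}(q_{(u)})<a\big)\le\Big(\frac{e^{\varepsilon}na}{u-k}\Big)^k .$$

## 3 Calibration with a Known Private Learner

### 3.1 Problem Setup

A *calibration rule* $\hat q$ is any randomized function of $(\mathcal D_n,\hat\theta)$. It may be designed for the given learner and need not be private. It can therefore compute local sensitivities, evaluate the likelihood of the output, and retrain without limit. Access to the training seed would add nothing, because the conditional law of the seed given $(\mathcal D_n,\hat\theta)$ does not involve $P$.

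A rule is *$(\alpha,\xi)$-valid* if $\Pr(\mathrm{mis}(\hat q)>\alpha)\le\xi$ for every $P$.

### 3.2 The Geometric Experiment

For $\lambda\in(e^{-\varepsilon},e^{\varepsilon})$, let $\gamma_\lambda$ be the probability mass function on $\mathbb Z$ with $\gamma_\lambda(s)\propto\lambda^se^{-\varepsilon|s|}$. Let $\mathsf G_\lambda$ be the law of $G=s^+$ when $s\sim\gamma_\lambda$. Summing geometric series gives
$$T_g(\lambda):=\Pr(G\ge g)=\frac{\lambda-e^{-\varepsilon}}{e^{\varepsilon}-e^{-\varepsilon}}\,(\lambda e^{-\varepsilon})^{g-1},\qquad g\ge1.\tag{1}$$

The parameter $\lambda$ will be the ratio of the population probability of an event to its training frequency. Privacy confines this ratio asymptotically to $[e^{-\varepsilon},e^\varepsilon]$. One draw from $\mathsf G_\lambda$ represents what the data can add to that constraint.

### 3.3 A Learner That Reveals Only the Geometric Observation

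Let $\mathbb F$ be a finite field. A *symbol* is a pair consisting of a bin $k\in\{0,\dots,K-1\}$ and a vector in $\mathbb F^h$. For a list $\sigma$ of symbols, let $n_k$ be the number of symbols in bin $k$, and let $\rho_k$ be the rank of their vectors. Define
$$w(\sigma)=\exp\Big(\varepsilon\sum_k(2\rho_k-n_k)\Big).$$
Adding a symbol multiplies $w$ by $e^{\varepsilon}$ or $e^{-\varepsilon}$.

> **Algorithm 1: Rank Selection**
>
> **Input:** a set $B$ of records, each containing $M$ symbols.
>
> 1. For each $\theta\in[M]$, let $B_\theta$ be the list of $\theta$-th symbols.
> 2. Compute $W(B)=M^{-1}\sum_\theta w(B_\theta)$.
> 3. Return $\theta$ with probability $w(B_\theta)/(MW(B))$.

In our construction, the vectors in each bin come from a random subspace of hidden dimension $d^+$. As in linear secret sharing (Blakley, 1979), this dimension becomes visible only after the number of vectors exceeds it. For all integers $d$ and $n\ge0$ we have $2\min(n,d^+)-n=|d|-|n-d|$, and hence
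$$\gamma_\lambda(-d)\;\lambda^{n}\,e^{\varepsilon(2\min(n,d^+)-n)}=\gamma_\lambda(n-d).\tag{2}$$
Thus, after weighting by $w$, the surplus of the count over $d$ has the same law at every sample size.

The normalizer $W(B)$ can cost a second $\varepsilon$ of privacy on atypical inputs. The general extension theorem of Borgs et al. (2018) also doubles $\varepsilon$. The next lemma avoids this loss by attaching uninformative labels to the records.

**Lemma 2.** *Let $\mathcal Z_0$ be finite and let $\mathcal H$ be a family of its subsets with $\emptyset\in\mathcal H$. Suppose $\mathcal A_0$ satisfies the $\varepsilon$-DP inequality on adjacent members of $\mathcal H$. Call $T\subseteq\mathcal Z_0$ admissible if all its subsets lie in $\mathcal H$.*

*There exist a finite set $\mathcal L$, an algorithm $\mathcal A$ that is $\varepsilon$-DP on all datasets over $\mathcal Z_0\times\mathcal L$, and a random labeling $\chi_T:T\to\mathcal L$ for each admissible $T$, such that for every $B\subseteq T$:*

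1. *for every realization of $\chi_T$, the output $\mathcal A(\{(a,\chi_T(a)):a\in B\})$ has the law of $\mathcal A_0(B)$;*
2. *the restriction of $\chi_T$ to $B$ has the law of $\chi_B$.*

By the second property, the labels of a sample $B$ say nothing about the population $T$. The labels adapt the hypergraph covers of Hodkinson and Otto (2003). The filter used in the proof is a simple instance of the hypercube retractions of Bandelt (1984).

### 3.4 An Estimator for Every Private Learner

Now let $\mathcal A$ be any $\varepsilon$-DP algorithm, and attach an error set $E_\theta$ to each output. This may be the set of misclassified points, or the set of points missed by a released prediction set. We wish to estimate $p=P(E_{\hat\theta})$. Let $f(\theta\mid\mathcal D)$ be a jointly measurable density of $\mathcal A(\mathcal D)$ with respect to the law of $\mathcal A(\emptyset)$.

> **Algorithm 2: Deletion Estimator**
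>
> **Input:** data $\mathcal D$ of expected size $n$, output $\hat\theta$, and numbers $\psi_0\le\dots\le\psi_{\bar g}$.
>
> 1. Let $S$ be the number of training points in $E_{\hat\theta}$. If $S\le\bar g$, return $\tilde p=\max(S,1)/n$.
> 2. Order these $S$ points at random. For $0\le g\le\bar g$, let $\mathcal D^{(g)}$ be $\mathcal D$ without the first $g$ of them, and set $L_g=f(\hat\theta\mid\mathcal D^{(g)})/f(\hat\theta\mid\mathcal D)$.
> 3. For $1\le g\le\bar g$, set $\phi_g=e^{-(g-1)\varepsilon}(L_g-e^{-\varepsilon}L_{g-1})/(e^{\varepsilon}-e^{-\varepsilon})$.
> 4. Return $\tilde p=(S/n)\exp\{\psi_0+\sum_{g}(\psi_g-\psi_{g-1})\phi_g\}$.

Privacy gives $\phi_g\in[0,1]$ almost surely, and $\phi_g$ acts as a substitute for the indicator of $\{G\ge g\}$. The ratio $L_1$ is the analogue of the inverse-intensity weight of Stoyan and Grabarnik (1991) for Gibbs point processes.

## 4 Theoretical Guarantees

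We first state the reduction to the geometric experiment. We then derive the exact minimax risk and the optimal coverage correction, and finally compare training data with held-out data.

### 4.1 Reduction to the Geometric Experiment

Let $r,Q_1,\dots,Q_J$ be positive probability vectors on $\{0,\dots,K-1\}$ with
$$\lambda_{jk}:=Q_j(k)/r(k)\in(e^{-\varepsilon},e^{\varepsilon})\quad\text{for all }j,k.$$
Let $\bar Q_j(q)=\Pr(k+Y>q)$, where $k\sim Q_j$ and $Y\sim\mathrm{Unif}[0,1]$ are independent. Draw $j$ from a prior $\pi$ on $[J]$. Given $j$, let $G=(G_0,\dots,G_{K-1})$ have independent coordinates $G_k\sim\mathsf G_{\lambda_{jk}}$.

**Theorem 3.** *For every $n_0$ and $\eta>0$, there exist an $\varepsilon$-DP regression learner with the absolute residual score, and a random regular distribution $P$ taking finitely many values, with the following property.*

*For each $n\le n_0$, there is a map $\Phi_n$ and a coupling of $(P,\mathcal D_n,\hat\theta)$ with $(j,G,U)$, where $U$ is independent of $(j,G)$, such that with probability at least $1-\eta$,*
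$$(\mathcal D_n,\hat\theta)=\Phi_n(G,U)\qquad\text{and}\qquad\sup_q|\mathrm{mis}(q)-\bar Q_j(q)|\le\eta .$$

The index $j$ determines the score distribution of the released model, while the model and the whole training sample can be simulated from $G$ alone. The family $Q_1,\dots,Q_J$ is arbitrary within the range allowed by privacy. Consequently, no functional that differs across this family, such as a quantile or an expected loss, can be estimated consistently.

### 4.2 Exact Minimax Risk

Define the minimax risk of the geometric experiment by
$$\mathfrak R(\varepsilon)=\inf_{\psi}\ \sup_{e^{-\varepsilon}<\lambda<e^{\varepsilon}}\ \mathbb E_{G\sim\mathsf G_\lambda}\big(\psi(G)-\log\lambda\big)^2 .$$
In this subsection only, the sample size is Poisson with mean $n$.

**Theorem 4.** *For every $\varepsilon>0$,*
$$\lim_{n\to\infty}\ \sup_{\mathcal A,\,(E_\theta)}\ \inf_{\tilde p}\ \sup_P\ \mathbb E\Big[\big(\log\tilde p-\log p\big)^2\,\mathbf 1\{p\ge n^{-1/2}\}\Big]=\mathfrak R(\varepsilon).$$
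*Here $\mathcal A$ ranges over $\varepsilon$-DP algorithms on all domains, $p=P(E_{\hat\theta})$, and $\tilde p$ ranges over randomized functions of the data and the output. Algorithm 2 comes arbitrarily close to this value, with $\psi_0,\dots,\psi_{\bar g}$ independent of $n$ and $\mathcal A$.*

*Moreover, $\mathfrak R(\varepsilon)\ge\varepsilon^2/6$ for all $\varepsilon$, and $\mathfrak R(\varepsilon)\le\varepsilon^2/4+O(\varepsilon^3)$ as $\varepsilon\to0$.*

The indicator excludes very rare events, whose probability cannot be estimated on a relative scale even from fresh data. The training frequency corresponds to $\psi\equiv0$, which has maximal risk $\varepsilon^2$ in the geometric experiment. For small $\varepsilon$, knowing the algorithm therefore reduces the risk by a factor between about four and six, and it never gives consistency.

### 4.3 Optimality of the Coverage Correction

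We return to a fixed sample size.

**Theorem 5.** *Fix $\varepsilon>0$ and $\eta\in(0,1)$.*

1. *Let $\alpha,\xi\in(0,1)$. For all large $n$ there is a rank $u=(1-o(1))e^{-\varepsilon}\alpha n$ such that, for every $\varepsilon$-DP learner, $q_{(u)}$ is $(\alpha,\xi)$-valid. For every regular $P$, it also satisfies*
$$\Pr\big(\mathrm{mis}(q_{(u)})\ge(e^{-2\varepsilon}-\eta)\alpha\big)\ge1-\xi .$$

2. *There is $\xi=\xi(\varepsilon,\eta)>0$ such that, for every $\alpha\le1/2$ and every $n$, some $\varepsilon$-DP learner has the following property. For every $(\alpha,\xi)$-valid rule $\hat q$, there is a regular $P$ with*
$$\Pr\big(\mathrm{mis}(\hat q)\le(e^{-2\varepsilon}+\eta)\alpha\big)\ge1-\eta .$$

3. *Let $0<\xi<t<1$. For all sufficiently small $\alpha$ and every $n$, some $\varepsilon$-DP learner has the following property. For every $(\alpha,\xi)$-valid rule $\hat q$, there is a regular $P$ with*
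$$\Pr\Big(\mathrm{mis}(\hat q)\le\frac{(1+\eta)\alpha}{(1-t)e^{2\varepsilon}+t}\Big)\ge\big(1-\sqrt{\xi/t}\big)^2-\eta .$$

Part 1 gives training-conditional validity of differential CP, with a lower-order change of rank and no assumption on the scores. Part 2 shows that every valid rule is equally conservative in the worst case. For example, at $\varepsilon=1$, a rule that guarantees 90% coverage with sufficiently high confidence can be forced to cover about 98.6% on almost every run. Part 3 quantifies the effect at a prescribed confidence level.

### 4.4 Effective Sample Size

Suppose the rule also receives $m$ independent points from $P$ that were not used in training. Set
$$n_{\mathrm{eff}}=m+\min\Big\{n,\ \frac1{\alpha\varepsilon^2}\Big\}.$$

**Theorem 6.** *There are universal constants $0<c<C$ such that, for all $n\ge1$, $m\ge0$, $\varepsilon>0$ and $0<\alpha\le1/5$,*
$$\frac{c}{\sqrt{1+\alpha n_{\mathrm{eff}}}}\le\sup_{\mathcal A,R}\ \inf_{\hat q}\ \sup_{P\text{ regular}}\mathbb E\Big|\frac{\mathrm{mis}(\hat q)}{\alpha}-1\Big|\le\frac{C}{\sqrt{1+\alpha n_{\mathrm{eff}}}},$$
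*where the first supremum is over $\varepsilon$-DP learners. The lower bound holds for a finite class of regression functions, the absolute residual score, and the exponential mechanism*
$$\Pr(\hat\theta=\theta\mid\mathcal D_n)\propto\exp\Big(-\varepsilon\sum_{i=1}^nR(Z_i,\theta)\Big).$$

This is the standard private learner for a finite class (McSherry and Talwar, 2007; Kasiviswanathan et al., 2011). For this learner, a held-out set of size a constant multiple of $1/(\alpha\varepsilon^2)$ calibrates as accurately, in the worst case, as any use of an arbitrarily large training set.

Both of our constructions select one of many coordinates with hidden types. Feldman et al. (2026) use such a selection, with a constant coordinate hidden among uniform ones, in their non-private lower bound. We also use the classical fact that a posterior is unaffected by data-based selection (Dawid, 1994).

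## 5 Discussion

For a general private learner, the loss from calibrating on the training data is a loss of information. Local sensitivity, likelihood evaluation and retraining cannot remove it. The simple correction of Wu et al. (2026) is optimal in the worst case, and uniformly consistent calibration without held-out data requires $\varepsilon\to0$.

These results have limits. They concern the miscoverage of the released set and do not restrict marginal coverage, which can be adjusted by randomization. They are worst-case over learners, so they are compatible with positive results for particular mechanisms, such as those of Cho and Awan (2026). Our upper bounds leave out the separate cost of privatizing the threshold.

The hard model classes are very large. This is unavoidable, since a union bound gives consistency for any class of size $e^{o(n)}$. It remains open whether a similar obstruction arises for efficient learners on records of polynomial length.

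The exact constants are proved for add/remove adjacency, and the upper bound in Theorem 4 uses a Poisson sample size. Inconsistency itself carries over to every privacy notion implied by pure DP with a small fixed parameter, including replace-one, Rényi and Gaussian DP. We do not know the exact limit experiments for those notions.

## Appendix A. Proofs for Sections 2 and 3

**Proof of Proposition 1.** Draw $k$ further points from $P$. Then $\mathbb E[\mathrm{mis}(q_{(u)})^k]$ is the probability that all $k$ new scores exceed the $u$-th largest of the first $n$ scores.

For fixed values of the $n+k$ points, this is an event about the model. Its probability is therefore at most $e^{k\varepsilon}$ times its probability when the model is $\mathcal A(\mathcal D_{n+k})$. Under that model the $n+k$ scores are exchangeable. After ties are broken at random, the event places all new scores among the top $u+k-1$. Hence
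$$\mathbb E[\mathrm{mis}(q_{(u)})^k]\le e^{k\varepsilon}\binom{u+k-1}{k}\Big/\binom{n+k}{k}\le\Big(\frac{e^{\varepsilon}(u+k)}n\Big)^k .$$
Markov's inequality gives the first claim.

The second claim is trivial for $a\ge1$. For $a<1$, let $t_\theta$ be the smallest threshold with $P\{R(Z,\theta)>t_\theta\}=a$, and let $S$ count the training scores above $t_{\hat\theta}$. If $\mathrm{mis}(q_{(u)})<a$, then $S\ge u$.

Comparing with the model trained without $k$ specified points shows that all $k$ of them are counted with probability at most $e^{k\varepsilon}a^k$. Thus $\mathbb E(S)_k\le(e^\varepsilon na)^k$. Markov's inequality and $(u)_k\ge(u-k)^k$ finish the proof. $\square$

**Proof of Lemma 2.** Call $F\subseteq\mathcal Z_0$ *forbidden* if $F\notin\mathcal H$ and $|F|\ge2$. A label is a function that assigns a number in $[|F|-1]$ to each forbidden $F$. Let $\mathcal L$ be the set of labels. Two distinct labeled records $(a,\ell)$ and $(a',\ell')$ *conflict* if $a=a'$, or if $\ell(F)=\ell'(F)$ for some forbidden $F$ containing both $a$ and $a'$.

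Filter a dataset as follows. First keep one copy of each labeled record, and discard those with $\{a\}\notin\mathcal H$. Then go through all conflicting pairs of $\mathcal Z_0\times\mathcal L$ in a fixed order, deleting both members whenever both are still present.

Each step sends adjacent datasets to adjacent or equal datasets. For a pair $\{z,z'\}$, the only case to check has inputs $\mathcal D$ and $\mathcal D\cup\{z\}$ with $z'\in\mathcal D$ and $z\notin\mathcal D$. The outputs are then $\mathcal D$ and $\mathcal D\setminus\{z'\}$, which are adjacent.

The surviving records have distinct first coordinates, which form a set $F$. If $F$ were forbidden, two of its $|F|$ labels would agree at $F$, and a conflict would remain. Hence $F\in\mathcal H$. Define $\mathcal A$ to return $\mathcal A_0(F)$. Adjacent inputs lead to adjacent or equal members of $\mathcal H$, so $\mathcal A$ is $\varepsilon$-DP.

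Let $T$ be admissible. Every forbidden $F$ satisfies $|F\cap T|\le|F|-1$. Independently for each such $F$, choose a uniformly random injection from $F\cap T$ to $[|F|-1]$. Use it as the $F$-coordinate of the labels, and give the value 1 to records of $T\setminus F$.

No two labeled records of $T$ conflict, which proves property 1. A restriction of a uniformly random injection is again uniformly random, which proves property 2. $\square$

## Appendix B. Proofs for Section 4

**Proof of Theorem 3.** It suffices to obtain failure probability $7\eta$. Choose $\varepsilon'<\varepsilon$ so that all $\lambda_{jk}$ lie in $(e^{-\varepsilon'},e^{\varepsilon'})$, and so that replacing $\varepsilon$ by $\varepsilon'$ changes the law of $(j,G)$ by at most $\eta$ in total variation. In Steps 1–4, $\gamma_\lambda$, $\mathsf G_\lambda$ and $w$ are defined with $\varepsilon'$.

Choose $0<\eta_1\le\min(\eta,1/4)$ with $(1+2\eta_1)/(1-2\eta_1)\le e^{\varepsilon-\varepsilon'}$. Choose $N\ge n_0$ so large that $n_0^2/N\le\eta$ and the following holds for all $j$ and $n\le n_0$. A list of $n$ arbitrary bins and $N-n$ independent draws from $Q_j$ has frequencies within $\eta$ of $Q_j$ in $\ell_1$, with probability at least $1-\eta$.

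The parameters $h$, $\mathbb F$ and $M$ will be chosen in that order.

*Step 1: One column.* Draw $j\sim\pi$ and, given $j$, independent integers $d_k$ with $-d_k\sim\gamma_{\lambda_{jk}}$. Condition on $\max_k|d_k|\le h$, where $h\ge N$. This event has probability $c_h\to1$ as $h\to\infty$. Draw independent uniform matrices $A_k\in\mathbb F^{h\times d_k^+}$.

Given these choices, the symbols of the column are i.i.d. Each has a bin $k\sim Q_j$ and a vector $A_kv$, with $v$ uniform in $\mathbb F^{d_k^+}$.

Let $\mu_n(\sigma,j)$ be the joint mass function of the first $n$ symbols and $j$, and put
$$\Lambda_n(\sigma,j)=w(\sigma)\mu_n(\sigma,j).$$
We compare $\Lambda_n$ with a probability law $\Lambda_n^*$ generated as follows.

1. Draw $j\sim\pi$ and independent $s_k\sim\gamma_{\lambda_{jk}}$, and set $G_k=s_k^+$.
2. Independently draw $n$ bins i.i.d. from $r$.
3. In each bin $k$, draw the $h\times n_k$ matrix of vectors uniformly among matrices of rank $(n_k-G_k)^+$.

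Under $\Lambda_n^*$, the list $\sigma$ is generated from $G$ without reference to $j$. We claim that $h$ and $\mathbb F$ can be chosen so that
$$\|\Lambda_n-\Lambda_n^*\|_1\le\eta_1\qquad\text{for all }0\le n\le N.\tag{3}$$

Given $j$, $d$ and the bins, the matrices of vectors under $\mu_n$ are independent across bins. Each has the form $A_kV_k$ with $V_k$ uniform. Its law is invariant under left and right multiplication by invertible matrices, so it is uniform given its rank. The weight $w$ depends only on bins and ranks. It therefore suffices to compare the two marginals on $j$, the bins and the ranks.

Fix $h$ and let $|\mathbb F|\to\infty$. With probability tending to one, $A_k$ is injective and $V_k$ has full rank, so that $\rho_k=\min(n_k,d_k^+)$. Also $w\le e^{\varepsilon'N}$. By (2), the weighted mass of $(j,d,k_1,\dots,k_n)$ converges to
$$\frac{\pi_j}{c_h}\prod_{i}Q_j(k_i)\prod_k\gamma_{\lambda_{jk}}(-d_k)\,e^{\varepsilon'(2\min(n_k,d_k^+)-n_k)}=\frac{\pi_j}{c_h}\prod_ir(k_i)\prod_k\gamma_{\lambda_{jk}}(n_k-d_k).$$

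Put $s_k=n_k-d_k$, and note that $\min(n_k,d_k^+)=(n_k-s_k^+)^+$. The limit is thus $c_h^{-1}$ times the law defining $\Lambda_n^*$, restricted to $\max_k|n_k-s_k|\le h$. The effect of this restriction and of the factor $c_h^{-1}$ vanishes as $h\to\infty$. This proves (3).

In particular, $|\mathbb E_{\mu_n}w-1|\le\eta_1$ for all $n\le N$.

*Step 2: The learner and the population.* Form a table with $N$ rows and $M$ independent columns, each generated as in Step 1. Let $j_\theta$ be the index drawn for column $\theta$. A record consists of a row number and $M$ symbols. Let $\mathcal Z_0$ be the finite set of all possible records, and let $T$ be the set of rows of the table.

Let $\mathcal A_0$ be Algorithm 1, and let
$$\mathcal H=\{B\subseteq\mathcal Z_0:|W(B)-1|\le2\eta_1\}.$$
Then $\emptyset\in\mathcal H$. On adjacent members of $\mathcal H$, output probabilities differ by a factor of at most $e^{\varepsilon'}(1+2\eta_1)/(1-2\eta_1)\le e^\varepsilon$.

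Apply the law of large numbers to each of the $2^N$ sets of row numbers. For $M$ large, $T$ is admissible with probability at least $1-\eta$, and $\mathbb E|W(B)-1|\le2\eta_1$ whenever $B$ consists of a fixed set of rows.

Take $\mathcal A$ from Lemma 2. The covariate space is $\mathcal Z_0\times\mathcal L$ and the response lies in $[0,1]$. The algorithm ignores the responses and is $\varepsilon$-DP. Model $\theta$ predicts $-k$, where $k$ is the bin of the $\theta$-th symbol of the covariate. Its absolute residual is $y+k$.

Under $P$, the covariate is uniform on the rows of $T$ labeled by $\chi_T$, and the response is independent and uniform on $[0,1]$. If $T$ is not admissible, use a fixed label. Every such $P$ is regular.

*Step 3: An auxiliary experiment.* Sample $n$ rows of the table without replacement, and call the resulting set $B$. Label it by $\chi_B$ if it is admissible, and by a fixed label otherwise. Add independent uniform responses and draw $\hat\theta\sim\mathcal A_0(B)$.

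By Lemma 2, this experiment and the real one can be coupled to give the same table, labeled data and output, unless $T$ is inadmissible or a row is sampled twice. These events have total probability at most $2\eta$.

In the auxiliary experiment, condition on the sampled rows, on $\hat\theta$ and on $j_{\hat\theta}$. The bins in the unsampled part of column $\hat\theta$ are then i.i.d. from $Q_{j_{\hat\theta}}$. By the choice of $N$,
$$\sup_q|\mathrm{mis}(q)-\bar Q_{j_{\hat\theta}}(q)|\le\eta$$
with probability at least $1-\eta$.

*Step 4: Simulation from $G$.* Fix the sampled row numbers, and let $\sigma_\theta$ be the sampled part of column $\theta$. In the auxiliary experiment, the mass function of $(\hat\theta,(\sigma_\theta,j_\theta)_{\theta\le M})$ is
$$\frac1{W(B)}\cdot\frac1M\,\Lambda_n(\sigma_{\hat\theta},j_{\hat\theta})\prod_{\theta\ne\hat\theta}\mu_n(\sigma_\theta,j_\theta).$$
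Removing the factor $1/W(B)$ changes this function by $\mathbb E|1-W(B)|\le2\eta_1$ in $\ell_1$. Replacing $\Lambda_n$ by $\Lambda_n^*$ changes it by at most a further $\eta_1$.

Under the resulting probability law, $\hat\theta$ is uniform, the other columns are independent of the selected one, and the selected column is generated from $G$ alone. Row numbers, labels and responses are generated without reference to $j=j_{\hat\theta}$. The data and the output are therefore a function $\Phi_n(G,U)$ of $G$ and independent randomness.

Glue these couplings together, and finally pass from $\varepsilon'$ to $\varepsilon$ in the law of $G$. The total failure probability is at most $2\eta+\eta+3\eta+\eta=7\eta$. $\square$

**Proof of Theorem 4.**

*Step 1: The geometric experiment.* Let $\Psi$ be the set of nondecreasing functions $\{0,1,\dots\}\to[-\varepsilon,\varepsilon]$. It is convex and compact in the product topology. The average risk under a finitely supported prior is convex and continuous in $\psi\in\Psi$, and affine in the prior. By the minimax theorem of Fan (1953), the minimum over $\Psi$ and the supremum over such priors can be exchanged.

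The laws $\gamma_\lambda$ have monotone likelihood ratio in $s$, and merging the values $s\le0$ preserves this property. Every posterior mean of $\log\lambda$ therefore belongs to $\Psi$. It follows that $\mathfrak R(\varepsilon)$ is the supremum of the Bayes risks of finitely supported priors, and that it is attained by some $\psi\in\Psi$.

As $\lambda\downarrow e^{-\varepsilon}$ we have $\mathsf G_\lambda(0)\to1$, while $\mathsf G_1(0)=1/(1+e^{-\varepsilon})\ge1/2$. The maximal risk of any $\psi$ is thus at least
$$\max\{(\psi(0)+\varepsilon)^2,\ \psi(0)^2/2\}\ge\frac{\varepsilon^2}{(1+\sqrt2)^2}\ge\frac{\varepsilon^2}6 .$$

For the upper estimate, take $\psi(0)=-\varepsilon/2$ and $\psi(g)=\varepsilon/2$ for $g\ge1$. With $a=\log\lambda$, its risk is $a^2+\varepsilon^2/4-\varepsilon a(2T_1(\lambda)-1)$. Since $2T_1(\lambda)-1=a/\varepsilon+O(\varepsilon)$ uniformly in $\lambda$, this equals $\varepsilon^2/4+O(\varepsilon^3)$.

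*Step 2: Lower bound.* Fix a prior $\pi$ on finitely many values $\lambda_j$. Apply Theorem 3 with $K=2$, a small $r(1)=r_1$, and $Q_j(1)=\lambda_jr_1$. Take $n_0$ so large that the Poisson sample size exceeds it with probability at most $\eta$, and include the sample size in $U$. Let $E_\theta=\{z:R(z,\theta)>1\}$.

When the coupling succeeds, $|p-\lambda_jr_1|\le\eta$ and $\log(\tilde p/r_1)$ is a randomized function of $(G_0,G_1)$. For small $\eta$ and large $n$, we then have $p\ge n^{-1/2}$, and clipping $\log(\tilde p/r_1)$ to $[-2\varepsilon,2\varepsilon]$ does not increase the loss.

Letting $\eta\to0$ shows that the minimax risk is at least the Bayes risk for estimating $\log\lambda_j$ from $(G_0,G_1)$. As $r_1\to0$, the ratios $\lambda_{j0}=(1-\lambda_jr_1)/(1-r_1)$ tend to 1. The law of $G_0$ then tends to $\mathsf G_1$ for every $j$, so this Bayes risk tends to the Bayes risk based on $G_1$ alone. Taking the supremum over $\pi$ gives the lower bound.

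*Step 3: A deletion identity.* Condition on $\hat\theta=\theta$, and put $\nu=nP(E_\theta)$. We may assume $\nu\ge\sqrt n$. All remaining expectations are conditional on $\theta$. Each $o(1)$ tends to zero as $\nu\to\infty$, uniformly in $\mathcal A$, $P$ and $\theta$.

The conditional law of $\mathcal D$ is that of a Poisson process with intensity $nP$, reweighted by $f(\theta\mid\mathcal D)$. For the unweighted process, the multivariate Mecke formula (Last and Penrose, 2017, Chapter 4) states that, for $F\ge0$, the sum of $F(\mathcal D\setminus\{z_1,\dots,z_g\})$ over ordered $g$-tuples of different sample points in $E_\theta$ has mean $\nu^g$ times the mean of $F(\mathcal D)$.

Taking $F(\mathcal D)=f(\theta\mid\mathcal D)\mathbf 1\{S(\mathcal D)=s\}$ gives
$$\mathbb E\big[L_g\mathbf 1\{S=s+g\}\big]=\frac{\nu^g}{(s+g)_g}\Pr(S=s),\qquad s\ge0,\tag{4}$$
where $L_g$ is defined as in Algorithm 2 whenever $S\ge g$.

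Since $L_1\in[e^{-\varepsilon},e^\varepsilon]$, the case $g=1$ shows that
$$\frac{e^{-\varepsilon}\nu}{s+1}\le\frac{\Pr(S=s+1)}{\Pr(S=s)}\le\frac{e^{\varepsilon}\nu}{s+1}.$$
Thus $S$ lies between Poisson variables of means $e^{-\varepsilon}\nu$ and $e^{\varepsilon}\nu$ in the likelihood ratio order, and hence in the stochastic order.

Set $\hat\lambda=\nu/\max(S,1)$. It leaves any fixed neighborhood of $[e^{-\varepsilon},e^\varepsilon]$ with probability exponentially small in $\nu$.

Let $H$ be continuous and compactly supported in $(0,\infty)$. Multiply (4) by $H(\nu/(s+g))$ and sum over $s$. Uniform continuity gives $\mathbb E[L_gH(\hat\lambda)]=\mathbb E[\hat\lambda^gH(\hat\lambda)]+o(1)$. Comparing the definition of $\phi_g$ with (1), we obtain
$$\mathbb E[\phi_gH(\hat\lambda)]=\mathbb E[T_g(\hat\lambda)H(\hat\lambda)]+o(1),\tag{5}$$
where $T_g$ is extended to all $\lambda>0$ as a polynomial.

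*Step 4: Upper bound.* Fix $\eta>0$. A bounded monotone $\psi$ is the uniform limit of $\psi(\min(\cdot,\bar g))$ as $\bar g\to\infty$. By Step 1, we can therefore choose $\psi_0\le\dots\le\psi_{\bar g}$ in $[-\varepsilon,\varepsilon]$ whose risk function
$$\mathcal R(\lambda)=(\psi_0-\log\lambda)^2+\sum_{g=1}^{\bar g}T_g(\lambda)H_g(\lambda),\qquad H_g(\lambda)=(\psi_g-\log\lambda)^2-(\psi_{g-1}-\log\lambda)^2,$$
is at most $\mathfrak R(\varepsilon)+\eta$ on $[e^{-\varepsilon},e^\varepsilon]$.

Let $\zeta:(0,\infty)\to[0,1]$ be continuous, equal to 1 on a neighborhood of this interval, and compactly supported in $\{\mathcal R<\mathfrak R(\varepsilon)+2\eta\}$. For large $\nu$, $\zeta(\hat\lambda)>0$ implies $S>\bar g$.

On $\{S>\bar g\}$, put $\ell(y)=(y-\log\hat\lambda)^2$ and $y_g=\psi_0+\sum_{i\le g}(\psi_i-\psi_{i-1})\phi_i$. The loss of Algorithm 2 is $\ell(y_{\bar g})$. Because $\phi_i\in[0,1]$, we have $y_{g-1}\le\psi_{g-1}$. Convexity, used twice, gives
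$$\ell(y_g)-\ell(y_{g-1})\le\phi_g\big[\ell(y_{g-1}+\psi_g-\psi_{g-1})-\ell(y_{g-1})\big]\le\phi_gH_g(\hat\lambda).$$
Sum over $g$, multiply by $\zeta(\hat\lambda)$, and apply (5) with $H=\zeta H_g$. This yields
$$\mathbb E\big[\zeta(\hat\lambda)(\log\tilde p-\log p)^2\big]\le\mathbb E[\zeta(\hat\lambda)\mathcal R(\hat\lambda)]+o(1)\le\mathfrak R(\varepsilon)+2\eta+o(1).$$

The loss never exceeds $(\varepsilon+|\log\hat\lambda|)^2$, whose second moment grows at most polynomially in $\nu$. The event $\{\zeta(\hat\lambda)<1\}$ has exponentially small probability, so it contributes $o(1)$ by the Cauchy–Schwarz inequality. Averaging over $\theta$ completes the proof. $\square$

**Proof of Theorem 5.** For part 1, take $k=\lceil\sqrt n\rceil$ and $u=\lfloor e^{-\varepsilon}\xi^{1/k}\alpha n\rfloor-k$. The first bound of Proposition 1 at $a=\alpha$ is at most $\xi$. If $\eta<e^{-2\varepsilon}$, the base of the second bound at $a=(e^{-2\varepsilon}-\eta)\alpha$ tends to $1-\eta e^{2\varepsilon}<1$, so that bound tends to zero. If $\eta\ge e^{-2\varepsilon}$, the second claim is trivial.

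For parts 2 and 3, apply Theorem 3 with $K=2$, $r(1)=r_1$, and two indices $j=\pm$. We take $Q_\pm(1)=\lambda_\pm r_1$, with $\lambda_+r_1>\alpha$. On $[1,2]$ we have $\bar Q_\pm(q)=\lambda_\pm r_1(2-q)$.

Choose $\alpha'\in(\alpha,\lambda_+r_1)$, and let $q^*$ solve $\bar Q_+(q^*)=\alpha'$. Use a coupling error $\eta'<\alpha'-\alpha$. For a valid rule, define
$$b_\pm=\Pr\big(\hat q(\Phi_n(G,U))\le q^*\mid j=\pm\big).$$

If the coupling succeeds, $j=+$ and $\hat q\le q^*$, then $\mathrm{mis}(\hat q)>\alpha$. If it succeeds, $j=-$ and $\hat q>q^*$, then $\mathrm{mis}(\hat q)\le\alpha'\lambda_-/\lambda_++\eta'$. Therefore
$$\pi_+b_+\le\xi+\eta',\qquad\Pr\Big(\mathrm{mis}(\hat q)\le\alpha'\frac{\lambda_-}{\lambda_+}+\eta'\Big)\ge\pi_-(1-b_-)-\eta'.\tag{6}$$
The last probability is an average over $P$, so the bound holds for at least one $P$. We may take $\alpha'-\alpha$ and $\eta'$ as small as we wish.

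For part 2, choose $0<\varepsilon_0<\varepsilon$ with $e^{-2\varepsilon_0}<e^{-2\varepsilon}+\eta$. Set $\lambda_\pm=e^{\pm\varepsilon_0}$, $r_1=1/(1+e^{\varepsilon_0})$ and $\pi_+=\eta/3$. Then $\lambda_+r_1>1/2$. The ratios in bin 0 are $e^{-\varepsilon_0}$ and $1+e^{-\varepsilon_0}(1-e^{-\varepsilon_0})$, and both lie in $(e^{-\varepsilon},e^\varepsilon)$.

The law of $G$ under $j=+$ charges every point of its countable range. Hence there is $\beta=\beta(\varepsilon,\eta)>0$ such that $b_+\le\beta$ implies $b_-\le\eta/3$ for every randomized test. Taking $\xi=\pi_+\beta/2$ and $\eta'\le\min(\xi,\eta/3)$ small enough in (6) proves the claim.

For part 3, set $r_1=2e^\varepsilon\alpha$, $\lambda_+=(1-t)e^\varepsilon+te^{-\varepsilon}$ and $\pi_+=\sqrt{\xi/t}$. By (1), $\mathsf G_{\lambda_+}(0)=t$. Let $\lambda_-\downarrow e^{-\varepsilon}$ and $\alpha\to0$. Then $\mathsf G_{\lambda_-}(0)\to1$, and the law of $G_0$ tends to $\mathsf G_1$ under both indices.

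It follows that $b_-\le b_+/t+o(1)$, uniformly over tests and over $n$. By (6), $b_-\le\sqrt{\xi/t}+o(1)$. Since $\lambda_+/\lambda_-\to(1-t)e^{2\varepsilon}+t$, the second inequality in (6) gives the claim. $\square$

**Proof of Theorem 6.** Put
$$\Delta=\tfrac1{10}\min\{1,\ (\alpha m)^{-1/2},\ \varepsilon+(\alpha n)^{-1/2}\}.$$
This quantity is within universal constant factors of $(1+\alpha n_{\mathrm{eff}})^{-1/2}$.

*Step 1: Upper bound.* The threshold $+\infty$ has relative error 1. Suppose $\varepsilon\le1$ and $n\alpha\ge4$. Take $u=\lceil n\alpha\rceil$, $k=\lfloor\sqrt{n\alpha}\rfloor$ and $a_\pm=e^{\pm\varepsilon}(u\pm k)/n$. Integrating the bounds of Proposition 1 gives
$$\mathbb E(\mathrm{mis}(q_{(u)})-a_+)^+\le\frac{a_+}{k-1},\qquad\mathbb E(a_--\mathrm{mis}(q_{(u)}))^+\le\frac{a_-}{k+1}.$$
The relative error is therefore $O(\varepsilon+(\alpha n)^{-1/2})$.

If $m\alpha\ge4$, the same argument applies to the held-out scores, conditionally on $\hat\theta$ and with $\varepsilon=0$. It gives relative error $O((\alpha m)^{-1/2})$. The best available one of these three rules has error $O(\Delta)$.

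*Step 2: A two-point bound.* Let $X\in\{0,1\}^M$ and $Y\in[0,1]$. Model $\theta$ predicts $-X_\theta$, so its score is $Y+X_\theta$. The exponential mechanism selects $\theta$ with probability proportional to $e^{-\varepsilon S_\theta}$, where $S_\theta$ is the sum of coordinate $\theta$ over the training data. Adding a point multiplies every such weight by a factor in $[e^{-\varepsilon},1]$, so the mechanism is $\varepsilon$-DP.

Let $p_0=2\alpha$, and let $p_1$ have odds equal to $e^\Delta$ times those of $p_0$. Under $P$, the response is uniform, all variables are independent, and $X_\theta\sim\mathrm{Bernoulli}(p_{j_\theta})$ for hidden types $j_\theta\in\{0,1\}$. Since $p_0\le2/5$ and $\Delta\le1/10$,
$$p_1/p_0\ge1+\Delta/2,\qquad\mathrm{KL}(p_1\|p_0)\le\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le4\alpha\Delta^2 .$$

Let $\bar Q_j$ be the survival function of the score for type $j$. For $q\le1$ we have $\bar Q_0(q)\ge2\alpha$. For $q\ge1$ we have $\bar Q_1(q)=(p_1/p_0)\bar Q_0(q)$. Distinguishing whether or not $\bar Q_0(q)\le\alpha/2$, we obtain
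$$|\bar Q_0(q)/\alpha-1|+|\bar Q_1(q)/\alpha-1|\ge\Delta/4\quad\text{for all }q.$$

Any two laws satisfy $\int\min(d\mu,d\mu')\ge\frac12e^{-\mathrm{KL}(\mu\|\mu')}$ (Tsybakov, 2009, Lemma 2.6). Suppose both types of the selected coordinate have probability at least $1/4$, and the two laws of the remaining observations have divergence at most 5. Then every rule has expected relative error at least
$$e^{-5}\Delta/32.\tag{7}$$

If $n\alpha\Delta^2\le1$, take $M=1$ and a uniform type. The $n+m$ observations have divergence at most 5, so (7) proves the lower bound. From now on assume $n\alpha>\Delta^{-2}$. The definition of $\Delta$ then gives $\varepsilon\ge9\Delta$.

*Step 3: Making the two types compete.* Let $b_j$ be the $\mathrm{Binomial}(n,p_j)$ mass function. The ratio
$$\varrho(s)=\frac{b_0(s+1)}{b_0(s)}=\frac{n-s}{s+1}\cdot\frac{p_0}{1-p_0}$$
is decreasing in $s$, and the corresponding ratio for $b_1$ is $e^\Delta\varrho(s)$.

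Let $\tau$ be the smallest $s$ with $\varrho(s)\le e^\Delta$. Then $(n+1)e^{-\Delta}p_0-1\le\tau\le(n+1)p_0$, which implies $\Delta^{-2}\le\tau\le n/2$. On the window $I=\{\tau-\lfloor1/\Delta\rfloor,\dots,\tau\}$, we therefore have
$$\varrho(s)\le(1+\Delta)(1+2\Delta)\varrho(\tau)\le e^{4\Delta}.$$

Draw the types i.i.d. with probabilities $\omega_0,\omega_1$ chosen so that $\omega_0b_0(\tau)=\omega_1b_1(\tau)$. The counts $S_\theta$ are then i.i.d. with mass function $b=\omega_0b_0+\omega_1b_1$. The ratio bounds give, for $i\ge0$ and $s\in I$,
$$b(\tau-i)\le e^{-\Delta i}b(\tau),\qquad b(\tau+i)\le e^{2\Delta i}b(\tau),\qquad b(s)\ge e^{-5}b(\tau).$$

Set $v_\theta=e^{-\varepsilon(S_\theta-\tau)}$. The first two bounds and $\varepsilon\ge9\Delta$ give $\mathbb E\min(1,v_\theta)\le2b(\tau)/\Delta$. Take $M=\lceil\Delta/(4b(\tau))\rceil$.

If $S_1\in I$, then $v_1\ge1$, so coordinate 1 is selected with probability at least
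$$\frac1{1+\sum_{\theta\ge2}v_\theta}\ge1-\sum_{\theta\ge2}\min(1,v_\theta).$$
The right side is independent of $S_1$ and has mean at least $1/2$. By symmetry,
$$\Pr(S_{\hat\theta}\in I)\ge\tfrac12Mb(I)\ge e^{-5}/8 .$$

*Step 4: Combination.* Given the training data and $\hat\theta$, the types remain independent. The posterior odds for the type of the selected coordinate are
$$\frac{\omega_1b_1(S_{\hat\theta})}{\omega_0b_0(S_{\hat\theta})}=e^{\Delta(S_{\hat\theta}-\tau)}.$$
On $\{S_{\hat\theta}\in I\}$ these odds lie in $[e^{-1},1]$, so both types have probability at least $1/4$.

Only coordinate $\hat\theta$ of the held-out points carries further information about this type, and it contributes divergence at most $4m\alpha\Delta^2\le1$. Applying (7) conditionally shows that the relative error, averaged over the types, is at least $e^{-10}\Delta/256$. The supremum over $P$ is at least this average. $\square$
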